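\documentclass[a4paper,reqno]{amsart}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,mathrsfs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\sits}{\X^{*}}
\newcommand{\Ir}{\mathscr{I}_r}
\newcommand{\Vr}{\mathscr{V}_r}
\newcommand{\uex}{\overline{E}}
\newcommand{\init}{\square}
\newcommand{\rec}[2]{#1\langle#2\rangle}

\title[Standard and Prequential Randomness]{The Exact Scope of the Equivalence between Standard and Prequential Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Persiau and De Cooman proved that standard and prequential Martin-L\"of randomness agree for non-degenerate recursive systems of rational interval forecasts.
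We extend this equivalence to real interval forecasts that may be degenerate and need only be approximable from the outside.
Among non-degenerate systems, no larger class closed under recursive re-indexing has this property.
For the original rational notion we also find the largest such class: it consists of the recursive systems and the precise, computable, \(K\)-trivial ones.
Finally, we characterise both prequential notions in standard terms without any assumption on the forecasts.
In particular, a sequence of real interval forecasts and outcomes is random if and only if it is random for some choice of probabilities inside the intervals.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
Suppose that, before each outcome \(x_n\in\{0,1\}\) is revealed, a forecaster states an interval \(I_n\subseteq[0,1]\) of probabilities for \(x_n=1\).
Algorithmic randomness has two ways of saying that the outcomes agree with the forecasts.
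On the \emph{standard} approach \cite{CB}, the forecasts come from a forecasting system~\(\varphi\), defined for all possible histories, and no effective strategy for betting against~\(\varphi\) should become arbitrarily rich.
On the \emph{prequential} approach \cite{DV}, there is only the record \((I_1,x_1,I_2,x_2,\dots)\), and a strategy reads the forecasts as they are issued.

In Ref.~\cite{VS}, Vovk and Shen show that the two approaches agree for non-degenerate computable systems of precise forecasts.
In Ref.~\cite{PC}, Persiau and De Cooman introduce a prequential notion for rational intervals, called \emph{game-randomness}.
Their main theorem says that it agrees with Martin-L\"of randomness for~\(\varphi\) whenever \(\varphi\) is \emph{non-degenerate, recursive and rational}.
They give an example where the equivalence fails for a non-recursive system, and add a test-theoretic characterisation in Ref.~\cite{PC24}.
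They also ask in Ref.~\cite{PC} for a prequential notion for real intervals that is preserved when forecasts are widened, for its characterisation by tests, and for an interpretation in terms of precise forecasts.

Here, we determine how far this equivalence extends.
We ask for it to survive \emph{re-indexing}: it should hold for all systems \(\varphi\circ f\) with \(f\) recursive.
The hypotheses of Refs.~\cite{PC,VS} are preserved by re-indexing, so both earlier theorems are of this kind.
We prove three results.

First, we define \emph{outer game-randomness} for real interval forecasts.
It reduces to the notion of Ref.~\cite{VS} for precise forecasts, and to that of Ref.~\cite{PC} along recursive rational systems.
It agrees with Martin-L\"of randomness for every \emph{semicomputable} system, meaning one whose intervals can be effectively approximated from the outside.
Such a system need not be rational, computable or non-degenerate.
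Conversely, a non-degenerate system for which the equivalence survives re-indexing must be semicomputable (Theorem~\ref{the:real}).

Secondly, we keep the definitions of Ref.~\cite{PC} as they are.
For a non-degenerate rational system, the equivalence then survives re-indexing if and only if the system is either recursive, or precise, computable and \(K\)-trivial (Theorem~\ref{the:rational}).
So recursiveness can be weakened for precise systems, but not once a single forecast is imprecise.

Thirdly, we characterise both prequential notions by standard randomness relative to an oracle, for arbitrary sequences of forecasts (Theorems~\ref{the:paths:real} and~\ref{the:paths:rational}).
The first of these theorems answers the three questions above for outer game-randomness.

Several of our tools come from earlier work.
For precise real forecasts, Theorem~\ref{the:paths:real} is essentially the first main result of Ref.~\cite{VS}, and we adapt its compactness and backward induction arguments; see also Ref.~\cite{CSVV}.
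Related descriptions of randomness for a set of probability models, in the standard setting, appear in Refs.~\cite{BGHRS,CPB,PBC}.
Tests without access to a non-computable measure are studied in Refs.~\cite{BGHRS,KTT}, and the latter uses slowly converging biases to defeat them, as we do in Proposition~\ref{prop:nonsemi}.
Proposition~\ref{prop:imprecise} plays a non-enumerable set off against an enumerable one, as in proofs of the Posner--Robinson theorem \cite{PR}.
Proposition~\ref{prop:nontrivial} uses the coding by independent events of Kjos-Hanssen, Miller and Solomon \cite{KMS}; see also Ref.~\cite{BM}.

Sections~\ref{sec:games} and~\ref{sec:comp} fix the betting games and the computability notions, and Section~\ref{sec:randomness} defines the randomness notions.
The comparison takes place in Section~\ref{sec:comparison}.
Four technical lemmas are proved in Appendix~\ref{sec:appendix}.

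\section{Interval Forecasts and Betting Games}\label{sec:games}
Let \(\N\coloneqq\{1,2,\dots\}\) and \(\X\coloneqq\{0,1\}\).
A \emph{forecast} is a non-empty closed interval \(I\subseteq[0,1]\), and \(\Ir\) is the set of forecasts with rational endpoints.
A \emph{precise} forecast \(\{p\}\) is identified with~\(p\).
For \(g\colon\X\to[0,\infty]\), and with \(0\cdot\infty=0\), we let
\[
E_p(g)\coloneqq pg(1)+(1-p)g(0)
\quad\text{and}\quad
\uex_I(g)\coloneqq\max_{p\in I}E_p(g).
\]
The upper expectation \(\uex_I(g)\) is sublinear in~\(g\), non-decreasing in both \(g\) and~\(I\), and at least \(\min g\).
It commutes with adding constants, and with suprema of upward directed families of maps~\(g\).

We write \(I\Subset J\) if \(I\) lies in the interior of~\(J\) relative to \([0,1]\).
The intervals \(J\in\Ir\) with \(I\Subset J\) form a family that contains \([0,1]\), is closed under finite intersections, and has intersection~\(I\).

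\subsection{The Standard Approach}
Elements \(\omega\) of \(\X^\N\) are \emph{paths}, and elements \(w\) of \(\sits\) are \emph{situations}.
We write \(\init\) for the empty situation, \(|w|\) for the length of~\(w\), and \(\omega_{1:n}\) for the prefix of length~\(n\).

A \emph{forecasting system}~\(\varphi\) assigns a forecast \(\varphi(w)\) to every situation.
It is \emph{rational} or \emph{precise} if all its forecasts are, and \emph{non-degenerate} if none of them is \(\{0\}\) or \(\{1\}\).
The betting strategies of an opponent, called Sceptic, are described by her capital.

\begin{definition}
A \emph{supermartingale} for~\(\varphi\) is a map \(T\colon\sits\to[0,\infty]\) with \(\uex_{\varphi(w)}(T(w\,\cdot))\leq T(w)\) for all~\(w\).
It is a \emph{test supermartingale} if \(T(\init)\leq1\).
\end{definition}

Every situation~\(w\) then has an extension \(wx\) with \(T(wx)\leq T(w)\).
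A precise system~\(\pi\) determines a probability measure \(P_\pi\) on the paths.
If \(\pi\subseteq\varphi\) pointwise, then \(T\) is a supermartingale under \(P_\pi\) in the usual sense, and Ville's inequality gives \(P_\pi(\sup_nT(\omega_{1:n})>c)\leq T(\init)/c\) for \(c>0\).

\subsection{The Prequential Approach}
A \emph{prequential path} is a sequence \(\upsilon=(I_1,x_1,I_2,x_2,\dots)\) of forecasts and outcomes.
Its prefixes \(\upsilon_{1:n}=(I_1,x_1,\dots,I_n,x_n)\) are \emph{prequential situations}, and \(\Vr\) is the set of prequential situations whose forecasts are rational.
We write \(v\subseteq v'\), or \(v\Subset v'\), if \(v\) and \(v'\) have the same outcomes and their forecasts are in this relation at every step.
The prequential path that a system~\(\varphi\) produces along \(\omega=(x_1,x_2,\dots)\) is
\[
\rec\varphi\omega\coloneqq(\varphi(\init),x_1,\varphi(x_1),x_2,\varphi(x_1x_2),x_3,\dots),
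\]
and the prequential situation \(\rec\varphi w\) is defined likewise.

\begin{definition}
A \emph{superfarthingale} is a map \(F\colon\Vr\to[0,\infty]\) with \(\uex_I(F(vI\,\cdot))\leq F(v)\) for all \(v\in\Vr\) and \(I\in\Ir\).
It is a \emph{test superfarthingale} if \(F(\init)\leq1\), and \emph{monotone} if \(v\subseteq v'\) implies \(F(v)\geq F(v')\).
\end{definition}

\section{Effective Objects and Oracles}\label{sec:comp}
A map from an effectively encoded countable set to \([0,\infty]\) is \emph{lower semicomputable} if it is the pointwise limit of a non-decreasing, uniformly recursive sequence of non-negative rational maps.
Equivalently, the strict rational lower bounds on its values are uniformly recursively enumerable (r.e.).
These notions relativise to an oracle \(B\in\{0,1\}^\N\), and `uniformly in~\(B\)' means that one oracle machine works for all~\(B\).

A forecasting system is \emph{computable} if the endpoints of \(\varphi(w)\) can be computed from~\(w\) to any given precision.
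A rational system is \emph{recursive} if they can be computed exactly, as fractions.
We need a weaker property.

\begin{definition}
A forecasting system~\(\varphi\) is \emph{semicomputable} if \(w\mapsto\min\varphi(w)\) and \(w\mapsto1-\max\varphi(w)\) are lower semicomputable.
\end{definition}

By considering the intervals \([0,r]\) and \([r,1]\), we see that this holds if and only if
\begin{equation}\label{eq:D}
D_\varphi\coloneqq\{(a,J)\in\sits\times\Ir\colon\varphi(a)\cap J=\emptyset\}
\end{equation}
is r.e.
The relation \(\varphi(w)\Subset J\), for \(J\in\Ir\), is then r.e.\ as well.
A precise semicomputable system is computable, but an imprecise one need not be: take the constant forecast \([\Omega/2,1-\Omega/2]\), with \(\Omega\) Chaitin's halting probability.

\begin{definition}
A \emph{re-indexing} of~\(\varphi\) is a system \(\varphi\circ f\), with \(f\colon\sits\to\sits\) recursive.
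\end{definition}

We write \(K\) for prefix-free Kolmogorov complexity, and use the following known facts, all of which can be found in Ref.~\cite{DH}.
The Kraft--Chaitin theorem says that if \(R\subseteq\sits\times\N\) is r.e.\ and has finite \emph{weight} \(\sum_{(\sigma,\ell)\in R}2^{-\ell}\), then \(K(\sigma)\leq\ell+O(1)\) for \((\sigma,\ell)\in R\); it relativises to any oracle.
An oracle~\(A\) is \emph{\(K\)-trivial} if \(K(A_{1:n})\leq K(n)+O(1)\), and there are non-recursive r.e.\ sets with this property.
By a theorem of Nies and Hirschfeldt \cite{Nies},
\begin{equation}\label{eq:low}
A\text{ is \(K\)-trivial}\iff K(\sigma)\leq K^A(\sigma)+O(1)\text{ for all }\sigma\in\sits.
\end{equation}
A rational system serves as an oracle through its graph, so it can be \(K\)-trivial.
Re-indexing preserves all the properties of systems defined so far; for \(K\)-triviality, this follows from Equation~\eqref{eq:low}.

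\section{Three Randomness Notions}\label{sec:randomness}

\subsection{Martin-L\"of Randomness and Game-Randomness}
The first two notions come from Refs.~\cite{CB,PC}.

\begin{definition}
A path is \emph{Martin-L\"of random} for~\(\varphi\) (\emph{relative to}~\(B\)) if every test supermartingale for~\(\varphi\) that is lower semicomputable (relative to~\(B\)) is bounded along it.
A rational prequential path is \emph{game-random} if every lower semicomputable test superfarthingale is bounded along it.
\end{definition}

We allow infinite capital, as in Ref.~\cite{VS}.
In Ref.~\cite{PC}, capital is real and starts at exactly~\(1\), and \emph{degenerate} prequential paths, where \(I_n=\{1-x_n\}\) for some~\(n\), are declared non-random.
The initial value clearly plays no role.
For non-degenerate~\(\varphi\), test supermartingales are finite anyway, so the two versions of Martin-L\"of randomness agree.
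The two versions of game-randomness always agree.
Indeed, a test superfarthingale is finite in non-degenerate situations and can be reset to~\(0\) in the others, while the map that equals \(\infty\) in degenerate situations and \(1\) elsewhere is a lower semicomputable test superfarthingale.
The convention therefore matters only for degenerate forecasting systems.

\subsection{A Prequential Notion for Real Forecasts}
Game-randomness can be destroyed by widening the forecasts, because the way they are widened can reveal the next outcome \cite[Example~1]{PC}.
We prevent this by letting Sceptic use only outer approximations of the forecasts.
For a monotone superfarthingale~\(F\) and any prequential situation~\(v\), let
\[
F^*(v)\coloneqq\sup\{F(v')\colon v'\in\Vr,\ v\Subset v'\}.
\]
This is a legitimate capital process against all real forecasts:
\begin{equation}\label{eq:star}
\uex_I(F^*(vI\,\cdot))\leq F^*(v)\quad\text{for all \(v\) and \(I\).}
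\end{equation}
Indeed, the maps \(F(v'J\,\cdot)\) with \(v\Subset v'\) and \(I\Subset J\) form an upward directed family with supremum \(F^*(vI\,\cdot)\), and \(\uex_I(F(v'J\,\cdot))\leq\uex_J(F(v'J\,\cdot))\leq F(v')\leq F^*(v)\).

\begin{definition}
A prequential path is \emph{outer game-random} if \(F^*\) is bounded along it for every monotone lower semicomputable test superfarthingale~\(F\).
\end{definition}

Widening forecasts cannot increase \(F^*\), so it preserves outer game-randomness, with no computability condition.
Since \(F^*\leq F\) on \(\Vr\), every game-random path is outer game-random.

For precise forecasts, we recover the notion of Ref.~\cite{VS}.
That notion uses test superfarthingales~\(V\) on the precise real situations for which the sets \(\{V>r\}\) are effectively open, uniformly in the rational~\(r\).
Each of our maps \(F^*\) restricts to such a~\(V\).
Conversely, given~\(V\), let \(F(v)\) be the minimum of \(V(v')\) over the precise \(v'\subseteq v\).
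Then \(F\) is monotone, and lower semicomputable by compactness.
If \(v'\) attains the minimum and \(p\in I\), then \(E_p(F(vI\,\cdot))\leq E_p(V(v'p\,\cdot))\leq F(v)\), so \(F\) is a test superfarthingale.
Lower semicontinuity of~\(V\) gives \(F^*=V\) on precise situations.

We will also use tests.

\begin{definition}
A \emph{prequential test} is a uniformly r.e.\ sequence of sets \(W_k\subseteq\Vr\), \(k\in\N\), such that
\[
P_\pi\big(\rec\varphi{\omega_{1:n}}\in W_k\text{ for some }n\geq0\big)\leq4^{-k}
\]
for all~\(k\), all rational systems~\(\varphi\) and all precise systems \(\pi\subseteq\varphi\).
It is \emph{monotone} if \(v\in W_k\) whenever \(v\in\Vr\) and \(v\subseteq v'\in W_k\).
A prequential path~\(\upsilon\) \emph{fails} a monotone test if for every~\(k\) there are \(n\) and \(v\in W_k\) with \(\upsilon_{1:n}\Subset v\).
\end{definition}

By Lemma~\ref{lem:test} in Appendix~\ref{sec:appendix}, an outer game-random path fails no monotone test.

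\section{Comparing the Randomness Notions}\label{sec:comparison}

\subsection{Real Forecasting Systems}
We begin with the positive result.

\begin{proposition}\label{prop:semi}
Consider any forecasting system~\(\varphi\) and any path~\(\omega\).
If \(\rec\varphi\omega\) is outer game-random, then \(\omega\) is Martin-L\"of random for~\(\varphi\).
The converse holds if \(\varphi\) is semicomputable.
\end{proposition}

\begin{proof}
Let \(T\) be a lower semicomputable test supermartingale for~\(\varphi\).
Lemma~\ref{lem:trim} provides a monotone lower semicomputable test superfarthingale~\(F\) with \(F^*(\rec\varphi w)\geq T(w)/2\) for all~\(w\).
This proves the first statement.

Conversely, let \(F\) be a monotone lower semicomputable test superfarthingale.
By Equation~\eqref{eq:star}, \(w\mapsto F^*(\rec\varphi w)\) is a test supermartingale for~\(\varphi\).
If \(\varphi\) is semicomputable, the relation \(\rec\varphi w\Subset v'\) is r.e., so this supermartingale is lower semicomputable.
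\end{proof}

To show that the hypothesis is necessary, we must build random paths with prescribed behaviour.
Call \(S\subseteq\sits\) \emph{reachable} for a system~\(\chi\) if, for every real-valued lower semicomputable supermartingale~\(T\) for~\(\chi\), every situation~\(w\) and every \(\rho>T(w)\), some extension \(u\in S\) of~\(w\) has \(T(u)<\rho\).
By Lemma~\ref{lem:reach}, if \(\chi\) is non-degenerate and \(S_1,S_2,\dots\) are reachable, then some Martin-L\"of random path for~\(\chi\) has a prefix in every~\(S_m\).

\begin{proposition}\label{prop:nonsemi}
Consider any non-degenerate system~\(\varphi\) that is not semicomputable.
Then there are a re-indexing~\(\chi\) of~\(\varphi\) and a path~\(\omega\) such that \(\omega\) is Martin-L\"of random for~\(\chi\) but \(\rec\chi\omega\) is not outer game-random.
\end{proposition}

\begin{proof}
Let \(a_1,a_2,\dots\) be a recursive list in which every situation occurs infinitely often.
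Put \(n_k\coloneqq k(k-1)/2\), and let block~\(k\) consist of the \(k\) steps \(n_k+1,\dots,n_{k+1}\).
The re-indexing~\(\chi\) forecasts \(\varphi(a_k)\) throughout block~\(k\).

Call a prequential situation of length \(n_{k+1}\) \emph{\(k\)-deviant} if one of the sums \(\sum_i(x_i-\max I_i)\) and \(\sum_i(\min I_i-x_i)\) over block~\(k\) exceeds \(k^{3/4}\).
When the outcomes are drawn with conditional probabilities inside the forecasts, this has probability at most \(2\exp(-\sqrt k/2)\), by the Azuma--Hoeffding inequality.
Choose \(k_m\) recursively with \(\sum_{k\geq k_m}2\exp(-\sqrt k/2)\leq4^{-m}\), and let \(W_m\) consist of the rational situations that are \(k\)-deviant for some \(k\geq k_m\).
This is a monotone test.
Since deviance is a strict inequality, the test is failed by every prequential path with \(k\)-deviant prefixes for infinitely many~\(k\).
It therefore suffices to prove that the sets
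\[
S_m\coloneqq\{u\in\sits\colon\rec\chi u\text{ is \(k\)-deviant for some }k\geq m\}
\]
are reachable for~\(\chi\).

Fix \(T\), \(w\) and \(\rho\) as in the definition of reachability, and a rational~\(r\) with \(T(w)<r<\rho\).
Writing \(\#z\) for the number of ones in~\(z\), let
\[
h_{u,k}(p)\coloneqq\sum_{z\in\X^k}p^{\#z}(1-p)^{k-\#z}T(uz).
\]
Let \(D'\) be the set of pairs \((a,J)\in\sits\times\Ir\) for which there is some~\(k\), with \(a_k=a\) and \(n_k\geq|w|\), such that \(\min_{p\in J}h_{u,k}(p)>r\) for all extensions~\(u\) of~\(w\) of length~\(n_k\).
The set \(D'\) is r.e., because each such minimum is the non-decreasing limit of the computable minima obtained from the rational approximations of~\(T\).

Moreover, \(D'\subseteq D_\varphi\), with \(D_\varphi\) as in Equation~\eqref{eq:D}.
Indeed, suppose that \(p\in J\cap\varphi(a)\), \(a_k=a\) and \(n_k\geq|w|\).
Some extension~\(u\) of~\(w\) of length \(n_k\) has \(T(u)\leq T(w)\), and then \(h_{u,k}(p)\leq T(u)<r\).

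Since \(D_\varphi\) is not r.e., there is a pair \((a,J)\in D_\varphi\setminus D'\).
Let \(2\eta>0\) be the distance between \(J\) and \(\varphi(a)\).
Choose \(k\geq m\) with
\[
a_k=a,\qquad n_k\geq|w|,\qquad k^{-1/4}<\eta,\qquad\frac1{4k\eta^2}<1-\frac r\rho.
\]
As \((a,J)\notin D'\), we have \(h_{u,k}(p)\leq r\) for some \(p\in J\) and some extension~\(u\) of~\(w\) of length~\(n_k\).
Draw \(z\in\X^k\) by independent trials with probability~\(p\).
By Markov's inequality, \(T(uz)\geq\rho\) has probability at most \(r/\rho\).
By Chebyshev's inequality, \(|\#z/k-p|\geq\eta\) has probability at most \(1/(4k\eta^2)\).
So some~\(z\) avoids both events.
Then \(T(uz)<\rho\), and \(\#z/k\) is at distance more than \(\eta>k^{-1/4}\) from \(\varphi(a)\), so \(uz\in S_m\).
\end{proof}

Together, the two propositions give our first main result.

\begin{theorem}\label{the:real}
For every semicomputable forecasting system~\(\varphi\), a path~\(\omega\) is Martin-L\"of random for~\(\varphi\) if and only if \(\rec\varphi\omega\) is outer game-random.
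For a non-degenerate system~\(\varphi\), this equivalence holds for all re-indexings of~\(\varphi\) if and only if \(\varphi\) is semicomputable.
\end{theorem}

If \(\varphi\) is rational and \(F\) is any lower semicomputable test superfarthingale, then \(w\mapsto F(\rec\varphi w)\) is a test supermartingale that is lower semicomputable relative to~\(\varphi\).
So for rational~\(\varphi\),
\begin{equation}\label{eq:chain}
\begin{aligned}
&\omega\text{ is Martin-L\"of random for \(\varphi\) relative to }\varphi\\
&\quad\Rightarrow\rec\varphi\omega\text{ is game-random}
\Rightarrow\rec\varphi\omega\text{ is outer game-random}\\
&\quad\Rightarrow\omega\text{ is Martin-L\"of random for }\varphi.
\end{aligned}
\end{equation}
When \(\varphi\) is recursive, the first and last statements are the same, and we recover the main theorem of Ref.~\cite{PC}.

\subsection{Rational Forecasting Systems}
We now turn to game-randomness itself.
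The chain~\eqref{eq:chain} also collapses for some non-recursive systems.

\begin{proposition}\label{prop:trivial}
Consider any non-degenerate, precise, rational and \(K\)-trivial system~\(\varphi\).
Then the first two statements in~\eqref{eq:chain} are equivalent.
If \(\varphi\) is also computable, then all four are.
\end{proposition}

\begin{proof}
Suppose that a test supermartingale~\(T\) for~\(\varphi\), lower semicomputable relative to~\(\varphi\), is unbounded along~\(\omega\).
We follow the usual Levin--Schnorr argument.
Let \(\mu(w)>0\) be the \(P_\varphi\)-probability of the paths that extend~\(w\).
The set of paths along which \(T\) exceeds \(4^k\) is generated by a prefix-free set \(U_k\subseteq\sits\) that is r.e.\ relative to~\(\varphi\), uniformly in~\(k\).
By Ville's inequality, \(\sum_{k\in\N}\sum_{u\in U_k}2^k\mu(u)\leq1\).
The Kraft--Chaitin theorem and Equation~\eqref{eq:low} give
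\[
K(u)\leq K^\varphi(u)+O(1)\leq-\log_2\mu(u)-k+O(1)\quad\text{for all \(k\) and }u\in U_k.
\]
Let \(M(w)\) be the sum of \(2^{-K(u)}\) over all extensions~\(u\) of~\(w\), including \(w\) itself.
Then \(M\) is lower semicomputable, \(M(\init)\leq1\) and \(M(w0)+M(w1)\leq M(w)\).
Since \(\omega\) has a prefix in every \(U_k\), the ratio \(M/\mu\) is unbounded along~\(\omega\).

For \(v=(p_1,x_1,\dots,p_n,x_n)\in\Vr\) with precise forecasts in \((0,1)\), put
\[
F(v)\coloneqq\frac{M(x_1\dots x_n)}{\prod_{i=1}^np_i^{x_i}(1-p_i)^{1-x_i}},
\]
and put \(F(v)\coloneqq0\) for all other \(v\in\Vr\).
This is a lower semicomputable test superfarthingale with \(F(\rec\varphi w)=M(w)/\mu(w)\), so \(\rec\varphi\omega\) is not game-random.
If \(\varphi\) is computable, then \(M/\mu\) is a lower semicomputable test supermartingale for~\(\varphi\), so \(\omega\) is not Martin-L\"of random for~\(\varphi\) either.
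\end{proof}

The next two propositions show that both \(K\)-triviality and precision are needed.
In each, the re-indexing has \emph{display steps}, at which Sceptic does not bet and merely reads a value of~\(\varphi\).

\begin{proposition}\label{prop:nontrivial}
Consider any non-degenerate, precise and rational system~\(\varphi\) that is not \(K\)-trivial.
Then there are a re-indexing~\(\chi\) of~\(\varphi\) and a path~\(\omega\) such that \(\omega\) is Martin-L\"of random for~\(\chi\) but \(\rec\chi\omega\) is not game-random.
\end{proposition}

\begin{proof}
The set \(R\coloneqq\{(\sigma,\ell)\in\sits\times\N\colon\ell>K^\varphi(\sigma)\}\) is r.e.\ relative to~\(\varphi\) and has weight at most~\(1\).
By the Kraft--Chaitin theorem and Equation~\eqref{eq:low}, no r.e.\ set of finite weight includes it.

Fix a machine that asks for values of~\(\varphi\) and halts exactly on the elements of~\(R\).
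A \emph{certificate} is a triple \((\sigma,\ell,\tau)\), with \(\tau\) a finite partial map from \(\sits\) to~\(\Ir\), such that the machine, when answered according to~\(\tau\), halts on \((\sigma,\ell)\) after asking about exactly the domain of~\(\tau\).
The certificate is \emph{correct} if \(\tau\) agrees with~\(\varphi\).
Each element of~\(R\) has exactly one correct certificate, and other pairs have none.
List all certificates \((\sigma_i,\ell_i,\tau_i)\), \(i\in\N\), recursively and without repetition.
Let \(p\coloneqq\varphi(\init)\in(0,1)\), and choose \(m_i\in\N\) with \(p2^{-\ell_i}<p^{m_i}\leq2^{-\ell_i}\).

The re-indexing~\(\chi\) proceeds in rounds.
In round~\(i\), it first displays the forecasts \(\varphi(a)\) for all \(a\) in the domain of~\(\tau_i\), in a fixed order, and then forecasts~\(p\) for \(m_i\) steps.
The round is \emph{successful} if these last \(m_i\) outcomes are all ones.

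Sceptic starts with a reserve of~\(1\).
If the forecasts displayed in round~\(i\) agree with \(\tau_i\), and her reserve allows it, she moves \(2^{-\ell_i}\) from the reserve to a new account.
In each of the next \(m_i\) steps, this account is multiplied by \(1/p\) if the forecast is~\(p\) and the outcome is~\(1\), and by~\(0\) otherwise.
After that it is left alone.
Her total capital~\(F\) is a recursive test superfarthingale.
Against~\(\chi\), her reserve always suffices, because \(R\) has weight at most~\(1\).
Hence \(F(\rec\chi u)\) is at least the number of successful rounds in~\(u\) with a correct certificate.

It remains to prove that the sets \(S_m\coloneqq\{u\colon F(\rec\chi u)>m\}\) are reachable for~\(\chi\).
Fix \(T\), \(w\) and \(\rho\), and a rational~\(r\) with \(T(w)<r<\rho\).
Let \(Q\) be the r.e.\ set of those~\(i\) for which round~\(i\) starts after~\(w\) and \(T(u)>r\) for every extension~\(u\) of~\(w\) that ends with a successful round~\(i\).
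Under \(P_\chi\) conditioned on~\(w\), the rounds after~\(w\) succeed independently, with probabilities \(p^{m_i}\).
By Ville's inequality, the probability that some round in~\(Q\) succeeds is at most \(T(w)/r<1\).
The second Borel--Cantelli lemma therefore gives \(\sum_{i\in Q}p^{m_i}<\infty\).

So \(\{(\sigma_i,\ell_i)\colon i\in Q\}\) is an r.e.\ set of finite weight, and it must miss infinitely many elements of~\(R\).
Consequently, some round \(i\notin Q\) starts after~\(w\) and has a correct certificate.
By the definition of~\(Q\), some extension~\(u\) of~\(w\) ends with a success in that round and has \(T(u)\leq r<\rho\).
Doing this \(m+1\) times takes us into~\(S_m\).
\end{proof}

An imprecise forecast leaves Reality free to encode a question in the outcomes, at almost no cost.
This makes \emph{any} non-recursive information useful to Sceptic.

\begin{proposition}\label{prop:imprecise}
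Consider any non-degenerate rational system~\(\varphi\) that is neither precise nor recursive.
Then there are a re-indexing~\(\chi\) of~\(\varphi\) and a path~\(\omega\) such that \(\omega\) is Martin-L\"of random for~\(\chi\) but \(\rec\chi\omega\) is not game-random.
\end{proposition}

\begin{proof}
The system~\(\varphi\) has a value \([\alpha,\beta]\) with \(\alpha<\beta\).
Since it is not constant, it also has a value \(J\neq[0,1]\).
By the symmetry between the two outcomes, we may assume that \(b\coloneqq\max J<1\), and \(b>0\) by non-degeneracy.
List \(\sits\times\Ir\) recursively as \((a_q,J_q)\), \(q\in\N\), and let \(A\coloneqq\{q\colon\varphi(a_q)=J_q\}\).
This set is not r.e., because \(\varphi\) is not recursive.

The re-indexing~\(\chi\) proceeds in rounds \(j=1,2,\dots\), each with three parts.
\begin{enumerate}[label=\upshape(\arabic*),leftmargin=*]
\item It forecasts \([\alpha,\beta]\) during successive blocks \(i=1,2,\dots\) of lengths \(\lceil2^{i+j}/(\beta-\alpha)^2\rceil\), until a block has a frequency of ones above \((\alpha+\beta)/2\).
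The index~\(q\) of that block is the \emph{question}.
\item It displays \(\varphi(a_q)\) for one step.
\item It forecasts~\(J\) for one step.
\end{enumerate}
Let \(Z_{j,q}\) be the finite set of outcome strings that form a complete first part of round~\(j\) with question~\(q\).
Suppose that outcomes are drawn with probability~\(\alpha\) in the first \(q-1\) blocks and with probability~\(\beta\) in block~\(q\).
By Chebyshev's inequality, block~\(i\) falls on the wrong side of \((\alpha+\beta)/2\) with probability at most \(2^{-i-j}\).
So \(Z_{j,q}\) has probability at least \(1-2^{-j}\).
For any supermartingale~\(T\) for~\(\chi\) and any situation~\(u\) at which round~\(j\) starts, it follows that
\begin{equation}\label{eq:question}
\min_{z\in Z_{j,q}}T(uz)\leq\frac{T(u)}{1-2^{-j}}\leq(1+2^{1-j})T(u).
\end{equation}

Let \(F_j\) start at~\(1\) and change only in the last step of those rounds, from round~\(j\) onwards, in which the displayed forecast is \(J_q\) and the last forecast is~\(J\).
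There it is multiplied by \(1/b\) if the outcome is~\(1\), and by~\(0\) otherwise.
Then \(F\coloneqq\sum_{j\in\N}2^{-j}F_j\) is a lower semicomputable test superfarthingale.
Against~\(\chi\), call a round \emph{won} if \(q\in A\) and its last outcome is~\(1\), and \emph{neutral} if \(q\notin A\).
We show that \(S_m\coloneqq\{u\colon F(\rec\chi u)>m\}\) is reachable for~\(\chi\).

Fix \(T\), \(w\) and \(\rho>T(w)\).
For a situation~\(u\) at which round~\(j\) starts, let
\[
H(u)\coloneqq T(u)+\rho2^{2-j}.
\]
Draw the outcomes after~\(w\) with probabilities inside the forecasts of~\(\chi\), using \(\beta\) in all first parts.
Every new block then ends the first part with probability at least \(3/4\), so almost surely all rounds are completed.
By optional stopping, for every large~\(j\) there is an extension~\(u\) of~\(w\) at which round~\(j\) starts and \(T(u)\leq T(w)\).
We can therefore fix such an extension~\(u_0\), starting a round~\(j_0\), with \(H(u_0)<\rho\).
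Choose \(N\in\N\) and \(\gamma>0\) with
\[
2^{-j_0}b^{-N}>m\quad\text{and}\quad H(u_0)+2N\gamma<\rho.
\]

We claim that any round that starts at some~\(u\) with \(H(u)<\rho\) can be completed to a situation~\(u'\) in such a way that
\begin{enumerate}[label=\upshape(\alph*),leftmargin=*]
\item the round is won and \(H(u')<H(u)+2\gamma\), or
\item the round is neutral and \(H(u')<H(u)-\gamma b/(1-b)\).
\end{enumerate}
Let \(j\) be the number of this round and \(t\coloneqq T(u)+\rho2^{1-j}\), so that \(H(u')-H(u)=T(u')-t\).
For \(q\in\N\) and \(y\in\X\), let
\[
G(q,y)\coloneqq\min\{T(uzxy)\colon z\in Z_{j,q},\ x\in\X\}.
\]
By Equation~\eqref{eq:question}, there are \(z\in Z_{j,q}\) and \(x\in\X\) with \(T(uzx)\leq T(uz)\leq t\).
Since \(b\in J\), this implies that
\begin{equation}\label{eq:G}
bG(q,1)+(1-b)G(q,0)\leq t\quad\text{for all }q.
\end{equation}
Take a rational \(r\in(t+\gamma,t+2\gamma)\).
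The set \(\{q\colon G(q,1)>r\}\) is r.e., so it differs from~\(A\).
If some \(q\in A\) has \(G(q,1)\leq r\), we obtain~(a).
Otherwise, some \(q\notin A\) has \(G(q,1)>t+\gamma\).
Then \(G(q,0)<t-\gamma b/(1-b)\) by Equation~\eqref{eq:G}, and we obtain~(b).
This proves the claim.

Apply the claim repeatedly, starting from~\(u_0\), until \(N\) rounds have been won.
Throughout, \(H\) stays below~\(\rho\).
Since \(H\geq0\), case~(b) can occur only finitely often, so the process ends in some situation~\(u\).
There \(T(u)<\rho\) and \(F(\rec\chi u)\geq2^{-j_0}b^{-N}>m\).
\end{proof}

We can now give the exact scope of the main theorem of Ref.~\cite{PC}.
We also cover the other common convention for non-computable models, under which the standard Sceptic may consult the forecasting system as an oracle.

\begin{theorem}\label{the:rational}
Consider any non-degenerate rational forecasting system~\(\varphi\).
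\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item Game-randomness of \(\rec\chi\omega\) is equivalent to Martin-L\"of randomness of~\(\omega\) for~\(\chi\), for all re-indexings~\(\chi\) of~\(\varphi\) and all paths~\(\omega\), if and only if \(\varphi\) is recursive, or \(\varphi\) is precise, computable and \(K\)-trivial.
\item Game-randomness of \(\rec\chi\omega\) is equivalent to Martin-L\"of randomness of~\(\omega\) for~\(\chi\) relative to~\(\chi\), for all re-indexings~\(\chi\) of~\(\varphi\) and all paths~\(\omega\), if and only if \(\varphi\) is recursive, or \(\varphi\) is precise and \(K\)-trivial.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are inherited by re-indexings, so both `if'-parts follow from~\eqref{eq:chain} and Proposition~\ref{prop:trivial}.

For the `only if'-part of~(i), let \(\varphi\) be non-recursive.
It must be precise by Proposition~\ref{prop:imprecise}, and then \(K\)-trivial by Proposition~\ref{prop:nontrivial}.
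By Proposition~\ref{prop:nonsemi} and~\eqref{eq:chain}, it is semicomputable, and hence computable.

For the `only if'-part of~(ii), suppose that the condition fails.
Then Proposition~\ref{prop:nontrivial} or Proposition~\ref{prop:imprecise} applies; take \(\chi\), \(F\) and \(S_m\) from its proof.
Let \(\chi_0\) be the re-indexing obtained from~\(\chi\) by forecasting \(\varphi(\init)\) in every display step.
This system is recursive.
As \(F\) does not change in display steps, \(T_0(w)\coloneqq F(\rec\chi w)\) is a test supermartingale for~\(\chi_0\), and it is lower semicomputable relative to~\(\varphi\).
Neither reachability argument depends on which values of~\(\varphi\) are forecast in the display steps, so the sets \(S_m=\{T_0>m\}\) are reachable for~\(\chi_0\) too.
Hence \(T_0\) is unbounded along some path~\(\omega\) that is Martin-L\"of random for~\(\chi_0\).

Now define the re-indexing \(\chi_1\) by \(\chi_1(\init)\coloneqq\varphi(\init)\), \(\chi_1(0w)\coloneqq\chi_0(w)\) and \(\chi_1(1w)\coloneqq\varphi(w)\).
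It computes~\(\varphi\).
The test supermartingale with values \(1\) in~\(\init\), \(T_0(w)\) in \(0w\) and \(0\) in \(1w\) then shows that \(0\omega\) is not Martin-L\"of random for~\(\chi_1\) relative to~\(\chi_1\).
But \(\rec{\chi_1}{0\omega}\) is game-random.
Indeed, for any lower semicomputable test superfarthingale~\(F'\), the map \(w\mapsto F'(\rec{\chi_1}{0w})\) is a real-valued lower semicomputable supermartingale for~\(\chi_0\), and is therefore bounded along~\(\omega\).
\end{proof}

\begin{example}
Let \(A\) be an r.e.\ set.
Put \(\varphi(w)\coloneqq\frac12+2^{-s-2}\) if \(|w|\) enters~\(A\) at stage~\(s\), and \(\varphi(w)\coloneqq\frac12\) if \(|w|\notin A\).
This system is precise, rational, computable and Turing equivalent to~\(A\).
So the equivalence in Theorem~\ref{the:rational}(i) holds for all its re-indexings exactly when \(A\) is \(K\)-trivial, which includes non-recursive cases.
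In those cases, widening just one forecast to an arbitrarily short rational interval makes the equivalence fail for some re-indexing.
\end{example}

The \(K\)-trivial oracles leave Martin-L\"of randomness for the fair coin unchanged \cite{Nies}.
Our argument shows that this has no non-trivial counterpart for intervals.

\begin{corollary}
Consider any imprecise \(I\in\Ir\) other than \([0,1]\), and any non-recursive oracle~\(B\).
Then some path is Martin-L\"of random for the constant system~\(I\), but not relative to~\(B\).
\end{corollary}

\begin{proof}
View \(B\) as a subset of~\(\N\), and let \(A\) be \(B\) or its complement, chosen so as not to be r.e.
In the proof of Proposition~\ref{prop:imprecise}, forecast~\(I\) in all three parts of each round, and let Sceptic use~\(B\) to decide whether \(q\in A\).
Her capital is a test supermartingale that is lower semicomputable relative to~\(B\).
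The reachability argument needs only that \(A\) is not r.e.
\end{proof}

\subsection{Arbitrary Prequential Paths}
So far, a forecasting system was given.
We now start from a prequential path, with no assumptions on its forecasts, and look for a system that accounts for it.

\begin{theorem}\label{the:paths:real}
For any prequential path \(\upsilon=(I_1,x_1,I_2,x_2,\dots)\) with outcomes~\(\omega\), the following statements are equivalent:
\begin{enumerate}[label=\upshape(\roman*),leftmargin=*]
\item \(\upsilon\) is outer game-random;
\item \(\upsilon\) fails no monotone prequential test;
\item there are an oracle~\(B\) and a precise system~\(\pi\), computable relative to~\(B\), such that \(\pi(\omega_{1:n-1})\in I_n\) for all~\(n\) and \(\omega\) is Martin-L\"of random for~\(\pi\) relative to~\(B\);
\item there are \(p_n\in I_n\) such that \((p_1,x_1,p_2,x_2,\dots)\) is outer game-random, that is, game-random in the sense of Ref.~\cite{VS}.
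\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:test} shows that (i) implies~(ii).
The second half of the proof of Proposition~\ref{prop:semi}, relativised to~\(B\), shows that (iii) implies~(iv).
Since widening preserves outer game-randomness, (iv) implies~(i).

Assume~(ii).
View an oracle as an array of bits \(B(w,j)\), with \(w\in\sits\) and \(j\in\N\), and let \(\pi_B(w)\coloneqq\sum_jB(w,j)2^{-j}\).
Every precise system has this form.
Let \(T_B\) be the supermartingales that Lemma~\ref{lem:universal} provides for this family.
For \(v\in\Vr\) with outcomes~\(w\), let
\begin{equation}\label{eq:C}
C_k(v)\coloneqq\{B\colon\rec{\pi_B}w\subseteq v\text{ and }T_B(w_{1:i})\leq4^k\text{ for all }i\leq|w|\}.
\end{equation}
These subsets of Cantor space are uniformly effectively closed.
By compactness, the sets \(W_k\coloneqq\{v\colon C_k(v)=\emptyset\}\) are uniformly r.e.

Given a rational~\(\varphi\) and a precise \(\pi\subseteq\varphi\), choose \(B\) with \(\pi_B=\pi\).
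If \(\rec\varphi w\in W_k\), then \(T_B\) exceeds \(4^k\) at a prefix of~\(w\).
By Ville's inequality, \((W_k)\) is therefore a prequential test, and it is clearly monotone.

By~(ii), there is some~\(k\) such that \(C_k(v)\neq\emptyset\) whenever \(\upsilon_{1:n}\Subset v\) for some~\(n\).
The intersection of any two of these compact sets includes a third: take the longer situation and intersect its initial forecasts with those of the shorter one.
So some~\(B\) belongs to all of them.
For this~\(B\), the number \(\pi_B(\omega_{1:n-1})\) lies in every rational \(J\Supset I_n\), and hence in~\(I_n\).
Also, \(T_B\leq4^k\) along~\(\omega\).
This proves~(iii).
\end{proof}

For game-randomness the forecasts have to be reproduced exactly, and the discrete set \(\Ir\) is not compact.
We restore compactness by letting a system withhold its forecast.
For a partial map~\(\psi\) from \(\sits\) to~\(\Ir\), let \(\psi^+\) be the system that agrees with~\(\psi\) on its domain and equals \([0,1]\) elsewhere.

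\begin{theorem}\label{the:paths:rational}
A rational prequential path \(\upsilon=(I_1,x_1,I_2,x_2,\dots)\) with outcomes~\(\omega\) is game-random if and only if there are an oracle~\(B\) and a map~\(\psi\), partial recursive relative to~\(B\), such that \(\psi(\omega_{1:n-1})=I_n\) for all~\(n\) and \(\omega\) is Martin-L\"of random for~\(\psi^+\) relative to~\(B\).
\end{theorem}

\begin{proof}
For the `if'-part, let \(F\) be a lower semicomputable test superfarthingale.
Put \(T(w)\coloneqq F(\rec{\psi^+}w)\) if \(\psi\) is defined at all proper prefixes of~\(w\), and \(T(w)\coloneqq0\) otherwise.
This is a test supermartingale for~\(\psi^+\) that is lower semicomputable relative to~\(B\).
So \(F(\upsilon_{1:n})=T(\omega_{1:n})\) is bounded.

For the `only if'-part, list \(\Ir\) recursively without repetition.
Let \(\psi_B(w)\) be the \(j\)-th interval for the least~\(j\) with \(B(w,j)=1\), and leave it undefined if there is no such~\(j\).
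The systems \(\psi_B^+\) are semicomputable uniformly in~\(B\), and every rational system equals some~\(\psi_B\).
Take \(T_B\) from Lemma~\ref{lem:universal} for the family \(\psi_B^+\).
Define \(C_k(v)\) as in Equation~\eqref{eq:C}, but replace its first condition by the clopen condition that \(\psi_B\) is defined at all proper prefixes of~\(w\) and \(\rec{\psi_B^+}w=v\).

The sets \(W_k\coloneqq\{v\colon C_k(v)=\emptyset\}\) are again uniformly r.e.
They form a prequential test: given \(\pi\subseteq\varphi\), choose \(B\) with \(\psi_B=\varphi\) and apply Ville's inequality to~\(T_B\).
By Lemma~\ref{lem:test}, there is some~\(k\) such that no prefix of~\(\upsilon\) lies in~\(W_k\).
The compact sets \(C_k(\upsilon_{1:n})\) are then non-empty and nested, and any~\(B\) in their intersection has the required properties, with \(\psi=\psi_B\).
\end{proof}

Partial maps cannot be avoided here, so the theorem of Vovk and Shen does not carry over literally to game-randomness.

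\begin{example}
Let \(\omega\) be the binary expansion of~\(\Omega\), which is Martin-L\"of random for the constant forecast~\(\frac12\).
Let \(\Omega_s\) be a recursive sequence of rationals that increases to~\(\Omega\).
Let \(t(w)\) be the least \(s\geq2\) with \(\Omega_s\geq0.w\) in binary, if there is one, and put \(\psi(w)\coloneqq[\frac12,\frac12+2^{-t(w)}]\).
Then \(\psi\) is partial recursive and defined along~\(\omega\).
All forecasts of \(\psi^+\) contain~\(\frac12\), so \(\omega\) is Martin-L\"of random for~\(\psi^+\).
By Theorem~\ref{the:paths:rational}, \(\upsilon\coloneqq\rec{\psi^+}\omega\) is game-random.

Now let \(\varphi\) be any rational system with \(\rec\varphi\omega=\upsilon\).
Using~\(\varphi\), we can compute the largest \(s\) such that \(\varphi(w)=[\frac12,\frac12+2^{-s}]\) for some~\(w\) of length~\(n\).
Since \(s\geq t(\omega_{1:n})\), the integer \(\lfloor2^n\Omega_s\rfloor\) determines \(\omega_{1:n}\).
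So \(\varphi\) computes~\(\omega\).
The map that equals \((4/3)^{|w|}\) on the prefixes~\(w\) of~\(\omega\), and \(0\) elsewhere, is a test supermartingale for~\(\varphi\).
Hence \(\omega\) is not Martin-L\"of random for~\(\varphi\) relative to any oracle that computes~\(\varphi\).
\end{example}

\section{Conclusions and Future Work}
Standard and prequential randomness agree for all semicomputable systems of real interval forecasts, provided that Sceptic sees the forecasts through their outer approximations.
If she sees rational forecasts exactly, they agree for recursive systems and for precise, computable, \(K\)-trivial ones.
Among non-degenerate systems, both classes are the largest possible that are closed under re-indexing.

We have not characterised the individual systems for which the equivalence holds when re-indexing is left out.
It would also be interesting to know whether Theorems~\ref{the:paths:real} and~\ref{the:paths:rational} have counterparts for computable randomness and Schnorr randomness, where the universal supermartingale that our proofs use is not available.

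\appendix
\section{Technical Lemmas and Proofs}\label{sec:appendix}
The first lemma is a monotone variant of the trimming construction in the appendix of Ref.~\cite{PC}.

\begin{lemma}\label{lem:trim}
Let \((G_s)_{s\in\N}\) be a non-decreasing sequence of non-negative rational maps on \(\sits\), with limit~\(G\).
There is a monotone test superfarthingale~\(F\), lower semicomputable uniformly in this sequence, with the following property.
If \(G(w)=(T(w)+2^{-|w|})/2\) for all~\(w\), where \(T\) is a test supermartingale for a system~\(\varphi\), then \(F^*(\rec\varphi w)\geq G(w)\) for all~\(w\).
\end{lemma}

\begin{proof}
Put \(F(\init)\coloneqq1\).
For \(v\in\Vr\) with outcomes~\(w\), and with \(\sup\emptyset\coloneqq0\), put
\[
F(vIx)\coloneqq\sup\{G_s(wx)\colon s\in\N,\ \uex_I(G_s(w\,\cdot))<F(v)\}.
\]
Unfolding this recursion expresses \(F(v)>r\), for rational \(r\geq0\), as the existence of finitely many indices that satisfy strict rational inequalities.
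So \(F\) is lower semicomputable, uniformly in \((G_s)\).
It is monotone by induction on the length of~\(v\).
The admissible indices~\(s\) do not depend on~\(x\), and the maps \(G_s(w\,\cdot)\) form a chain, so \(\uex_I(F(vI\,\cdot))\leq F(v)\).

We prove the last statement by induction on~\(|w|\).
It holds for \(w=\init\), as \(G(\init)\leq1\).
Assume it for~\(w\), and fix \(s\) and~\(x\).
We have \(\uex_{\varphi(w)}(G_s(w\,\cdot))<G(w)\): this is clear if \(G(w)=\infty\), and otherwise the left-hand side is at most \(G(w)-2^{-|w|-2}\).
The upper expectation of the real-valued map \(G_s(w\,\cdot)\) is continuous in the endpoints of the forecast.
So there are rational \(v'\Supset\rec\varphi w\) and \(J\Supset\varphi(w)\) with \(\uex_J(G_s(w\,\cdot))<F(v')\).
Hence \(F^*(\rec\varphi{wx})\geq F(v'Jx)\geq G_s(wx)\), and we let \(s\to\infty\).
\end{proof}

\begin{lemma}\label{lem:universal}
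Let \(\varphi_B\), for \(B\in\{0,1\}^\N\), be forecasting systems that are semicomputable uniformly in~\(B\).
There are test supermartingales \(T_B\) for~\(\varphi_B\), lower semicomputable uniformly in~\(B\), such that every path along which \(T_B\) is bounded is Martin-L\"of random for~\(\varphi_B\) relative to~\(B\).
\end{lemma}

\begin{proof}
Let \(G^B_{e,s}(w)\) be the maximum of~\(0\) and the rationals~\(r\) for which the \(e\)-th machine with oracle~\(B\) enumerates \((w,r)\) within \(s\) steps.
For each~\(B\), the limits of these sequences are all the maps \(\sits\to[0,\infty]\) that are lower semicomputable relative to~\(B\).
Let \(F_{e,B}\) be given by Lemma~\ref{lem:trim} for \((G^B_{e,s})_{s\in\N}\), and put
\[
T_B(w)\coloneqq\sum_{e\in\N}2^{-e}F_{e,B}^*(\rec{\varphi_B}w).
\]
This is a test supermartingale for \(\varphi_B\) by Equation~\eqref{eq:star}.
It is lower semicomputable uniformly in~\(B\), because the relation \(\rec{\varphi_B}w\Subset v'\) is r.e.\ uniformly in~\(B\).
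If \(T\) is a test supermartingale for \(\varphi_B\) that is lower semicomputable relative to~\(B\), then Lemma~\ref{lem:trim} gives \(T_B\geq2^{-e-1}T\) for some~\(e\).
\end{proof}

The next lemma is the backward induction argument of Ref.~\cite{VS}, with attention to monotonicity.

\begin{lemma}\label{lem:test}
For every prequential test \((W_k)\), there is a lower semicomputable test superfarthingale~\(F\) with \(F\geq2^k\) on~\(W_k\) for all~\(k\).
If the test is monotone, then \(F\) can be taken to be monotone.
\end{lemma}

\begin{proof}
Let \(F_{k,0}\) be the indicator of~\(W_k\), and let
\[
F_{k,m+1}(v)\coloneqq\max\Big\{F_{k,0}(v),\ \sup_{I\in\Ir}\uex_I(F_{k,m}(vI\,\cdot))\Big\}.
\]
By induction, these maps take values in \([0,1]\), are uniformly lower semicomputable and non-decreasing in~\(m\), and are monotone if the test is.
So \(F_k\coloneqq\sup_mF_{k,m}\) is a superfarthingale that equals~\(1\) on~\(W_k\).

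Fix \(m\) and \(\epsilon>0\).
By recursion on \(|w|<m\), choose \(\varphi(w)\in\Ir\) and \(\pi(w)\in\varphi(w)\) such that \(E_{\pi(w)}(F_{k,m-|w|-1}(\rec\varphi w\varphi(w)\,\cdot))\) is within \(\epsilon\) of the supremum in the definition of \(F_{k,m-|w|}(\rec\varphi w)\).
Let \(\varphi\) and \(\pi\) equal \(\frac12\) elsewhere.
By backward induction on \(|w|\leq m\), if the outcomes after~\(w\) are drawn according to~\(\pi\), then the probability that \(\rec\varphi{\omega_{1:n}}\in W_k\) for some \(n\geq|w|\) is at least \(F_{k,m-|w|}(\rec\varphi w)-(m-|w|)\epsilon\).
For \(w=\init\), this gives \(F_{k,m}(\init)\leq4^{-k}+m\epsilon\).
Letting \(\epsilon\to0\) and then \(m\to\infty\), we find that \(F_k(\init)\leq4^{-k}\).
So \(F\coloneqq\sum_{k\in\N}2^kF_k\) is as required.
\end{proof}

The last lemma is a version of the familiar diagonalisation against countably many martingales.
It needs no computability of the forecasting system.

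\begin{lemma}\label{lem:reach}
Let \(\chi\) be a non-degenerate forecasting system, and let \(S_1,S_2,\dots\) be reachable for~\(\chi\).
Then some path that is Martin-L\"of random for~\(\chi\) has a prefix in every~\(S_m\).
\end{lemma}

\begin{proof}
Let \(T_1,T_2,\dots\) list the lower semicomputable test supermartingales for~\(\chi\); the list need not be effective.
Put \(T_{i,k}(w)\coloneqq4^k\) if \(T_i\) exceeds \(4^k\) at some prefix of~\(w\), possibly \(w\) itself, and \(T_{i,k}(w)\coloneqq T_i(w)\) otherwise.
This is a test supermartingale.
It is lower semicomputable uniformly in~\(k\), as the maximum of \(\min\{T_i,4^k\}\) and \(4^k\) times the indicator of an r.e.\ set.
So \(\widehat T_i\coloneqq\sum_{k\in\N}2^{-k}T_{i,k}\) is a lower semicomputable test supermartingale, which is real-valued by non-degeneracy.
It tends to infinity along every path on which \(T_i\) is unbounded.

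Start with \(w_0\coloneqq\init\) and \(R_0\coloneqq0\).
Given that \(R_{m-1}(w_{m-1})<1\), choose a rational \(c_m>0\) such that \(R_m\coloneqq R_{m-1}+c_m\widehat T_m\) is still below~\(1\) in \(w_{m-1}\).
Then choose \(x\in\X\) with \(R_m(w_{m-1}x)<1\) and, by reachability, an extension \(w_m\in S_m\) of \(w_{m-1}x\) with \(R_m(w_m)<1\).

The situations \(w_m\) determine a path~\(\omega\).
Since \(\widehat T_i(w_m)<1/c_i\) for all \(m\geq i\), no \(\widehat T_i\) tends to infinity along~\(\omega\).
Hence every \(T_i\) is bounded along~\(\omega\).
\end{proof}

\end{document}
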